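\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Core stable subgames of additively separable hedonic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of a hedonic game can be empty even if preferences are additively separable and symmetric. We ask how many of the $n$ players can always be kept so that the remaining game has a non-empty core. First, we show that for unrestricted preferences the answer lies between $\sqrt n$ and $\lceil\sqrt{2n}\,\rceil$. Secondly, we prove that symmetric additively separable preferences do not guarantee any constant fraction: for them the answer lies between $\sqrt n$ and $O(n^{1-1/200})$. If only coalitions of at most $k$ players may block and $n\ge k^{200}$, it is $\Theta(n/k)$. Finally, it is $\Sigma_2^p$-hard to distinguish symmetric additively separable games with a non-empty strict core from those in which every subgame with more than $n^{1-1/400}$ players has an empty core.
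\end{abstract}

\section{Introduction}

When a population divides itself into groups, a basic requirement is that no set of individuals would all rather leave and form a group of their own. The partitions with this property make up the \emph{core}. In \emph{hedonic games}, which go back to \citet{DG}, players care only about the membership of their own group. The core of such a game may be empty, and the work of \citet{BKS} and \citet{BJ} started a long search for restrictions on preferences that rule this out.

In \emph{additively separable hedonic games (ASHGs)}, a player evaluates a coalition by adding up her values for its members. \citet{SD} proved that deciding whether an ASHG has a non-empty core is NP-hard, and \citet{ABS} extended this to symmetric values. The problem was later shown to be $\Sigma_2^p$-complete by \citet{Woe}. \citet{Pet} obtained $\Sigma_2^p$-completeness for both the core and the strict core, even in sparse symmetric games. \citet{HKL} examined games of low treewidth. Relaxations in which only small coalitions may block have been studied by \citet{FMM} and \citet{DP}.

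The reduction of \citet{ABS} is built on a symmetric six-player game whose core is only just empty. Once the sixth player is drawn away by a better offer, the other five have a stable partition. This raises the question of whether instability can always be blamed on a modest share of the players. How many players can we be sure to keep if the game among those who stay must have a non-empty core?

Answers are known in some special settings. In the roommates problem it suffices to remove a third of the players \citep{Tan}. In large games with a fixed set of player types and bounded coalitions, a vanishing fraction of leftover players accounts for the emptiness of the core \citep{KW}. For three-dimensional matching, \citet{OR} showed that the largest stable submatching is NP-hard to approximate within some constant factor. We are not aware of worst-case bounds for hedonic games in general or for ASHGs.

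In this paper, we show that every hedonic game has a subgame with at least $\sqrt n$ players and a non-empty core, and that this is optimal up to a factor of $\sqrt2$ and rounding. If only coalitions of size at most $k$ may block, then $n/k$ players can be kept. Our main result is that, for $n\ge k^{200}$, the latter bound is optimal up to a constant factor even for symmetric ASHGs. In particular, there are symmetric ASHGs in which all but $O(n^{1-1/200})$ players must leave before the core becomes non-empty. The same construction adds a polynomial gap to the hardness results above. It is $\Sigma_2^p$-hard to tell whether a symmetric ASHG has a non-empty strict core or has an empty core in every subgame with more than $n^{1-1/400}$ players.

\section{Preliminaries}

A \emph{hedonic game} consists of a set $N$ of $n$ players and, for each $i\in N$, a weak order $\succsim_i$ on the coalitions containing $i$. For a partition $\pi$, we write $\pi(i)$ for the coalition of $i$. In an ASHG there are values $v_i(j)$, and $i$ ranks coalitions $S$ by her \emph{utility} $\sum_{j\in S\setminus\{i\}}v_i(j)$. The game is \emph{symmetric} if $v_i(j)=v_j(i)$ for all $i,j$. We use the following stability concepts.

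\begin{itemize}
\item A coalition $S$ \emph{blocks} $\pi$ if $S\succ_i\pi(i)$ for all $i\in S$. The partitions that no coalition blocks are \emph{core stable} and form the \emph{core}.
\item A partition is \emph{$k$-core stable} if no coalition of size at most $k$ blocks it. For every $k\ge1$, such a partition is \emph{individually rational}, i.e., $\pi(i)\succsim_i\{i\}$ for all $i$.
\item A coalition $S$ \emph{weakly blocks} $\pi$ if $S\succsim_i\pi(i)$ for all $i\in S$, strictly for some $i$. The partitions that no coalition weakly blocks form the \emph{strict core}.
\end{itemize}

The \emph{subgame} on $U\subseteq N$ is obtained by restricting preferences to subsets of $U$. We call a subgame core stable, or $k$-core stable, if it has a partition with that property.

\begin{example}
The symmetric game of \citet{ABS} has players $1,\dots,6$. The pairs $12$, $34$, $56$ have value $6$, the pairs $23$, $45$, $61$ have value $5$, the pairs $13$, $35$, $51$ have value $4$, and all other pairs have value $-33$. Its core is empty. The only coalition that blocks $\{\{1,2\},\{3,4,5\},\{6\}\}$ is $\{1,5,6\}$, so the subgame on $\{1,\dots,5\}$ is core stable.
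\end{example}

We rely on two published results. The first is a consequence of the lemma of \citet{Sca}. The second is Weil's bound for exponential sums, combined with the standard completion of sums over intervals.

\begin{fact}[\citealp{AF}]\label{f:scarf}
Let $\mathcal E$ be a family of coalitions, and let each player $i$ have a linear order $\ge_i$ on the members of $\mathcal E$ that contain her. There are weights $\lambda_S\ge0$ for $S\in\mathcal E$ such that $\sum_{S\ni i}\lambda_S\le1$ for all $i$, and every $S\in\mathcal E$ has a member $i$ with $\sum_{T\ni i,\;T\ge_iS}\lambda_T=1$.
\end{fact}

\begin{fact}[see {\citealp[Chapters 11 and 12]{IK}}]\label{f:weil}
Let $p>6$ be prime, $f\in\mathbb F_p[z]$ a polynomial of degree between $2$ and $6$, and $I$ a set of at most $p$ consecutive integers. Then $\bigl|\sum_{z\in I}e^{2\pi\mathrm{i}f(z)/p}\bigr|=O(\sqrt p\log p)$, with an absolute constant.
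\end{fact}

For a vector $t$ we write $t(S)=\sum_{x\in S}t_x$, and $S-x+y$ stands for $(S\setminus\{x\})\cup\{y\}$.

\section{Unrestricted preferences}

We begin with the guarantee. The counting step in its proof is similar to the one that \citet{Bac} use to bound the cost of stability in superadditive games.

\begin{theorem}\label{t:lower}
For every $k\ge1$, every hedonic game has a $k$-core stable subgame with at least $\max\{n/k,\sqrt n\}$ players. In particular, it has a core stable subgame with at least $\sqrt n$ players.
\end{theorem}

\begin{proof}
Break ties arbitrarily and apply Fact~\ref{f:scarf} to all coalitions of size at most $k$. As these include the singletons, $\sum_{S\ni i}\lambda_S=1$ for every $i$. Let $s$ be the largest size of a coalition of positive weight. Extend one such coalition of size $s$ to a maximal family $\pi$ of disjoint coalitions of positive weight, and let $U$ be their union.

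Every $S\subseteq U$ with $|S|\le k$ has a member $i$ who weakly prefers all her coalitions of positive weight to $S$. One of these is $\pi(i)$, so $S$ does not block $\pi$. By maximality, every coalition of positive weight meets $U$, and hence $\sum_S\lambda_S\le|U|$. Therefore $n=\sum_S\lambda_S|S|\le s|U|$. Since $s\le\min\{k,|U|\}$, the bound follows. For the last statement take $k=n$.
\end{proof}

To see that $\sqrt n$ has the right order, we construct a game in which two coalitions can never coexist in a stable partition, whichever players have been removed. The shape of its coalitions is borrowed from the triangular quorum systems discussed by \citet{PW}.

\begin{theorem}\label{t:wall}
If $n\le k(k+1)/2$, there is a hedonic game with $n$ players in which every $k$-core stable subgame has at most $k$ players. In particular, for every $n$ there is a game with no core stable subgame of more than $\lceil\sqrt{2n}\,\rceil$ players.
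\end{theorem}

\begin{proof}
It suffices to treat $n=k(k+1)/2$. Arrange the players in rows $1,\dots,k$, where row $r$ has $r$ players numbered $1,\dots,r$. The \emph{top row} of a coalition is the first row it meets. A coalition is \emph{admissible} if it has at most one player in each row other than its top row. It then has at most $k$ members.

Inadmissible coalitions are worse than being alone. A player $i$ in row $r$ ranks admissible coalitions $S$ lexicographically by a vector $(a_r,\dots,a_k)$, larger being better. For $\ell>r$, the entry $a_\ell$ is the number of the member of $S$ in row $\ell$, or $0$ if there is none. We say that $i$ is \emph{attached} if $S$ meets a row before $r$. If $S$ has $h$ members in row $r$, then
\[
a_r=\begin{cases}
k&\text{if $i$ is attached,}\\
h-1&\text{if $i$ is not attached and has the smallest number of these $h$ members,}\\
k+h&\text{otherwise.}
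\end{cases}
\]

Let $\pi$ be a $k$-core stable partition of $U$. Its coalitions are admissible, so it is enough to show that $\pi=\{U\}$. Suppose not, and let $r$ be least such that the players of $U$ in rows $1,\dots,r$ are not all in one coalition. Let $A$ be the set of players of $U$ in earlier rows. They lie in one coalition, if there are any. Let $T\neq\emptyset$ be the set of players of $U$ in row $r$, and let $b\in T$ have the smallest number. At most one member of $T$ is attached. There are three cases.

\begin{enumerate}
\item \emph{Player $b$ is attached.} By the choice of $r$, the set $T$ has a second smallest member $b'$, whose entry $a_r$ is at most $k-1$. In $A\cup\{b'\}$ it is $k$. For the members of $A$, the entries before $a_r$ are unchanged and $a_r$ increases. So $A\cup\{b'\}$ blocks.
\item \emph{Player $b$ is not attached and $T$ lies in one coalition.} Then $A\ne\emptyset$, and the coalition containing $A$ misses row $r$. As in the first case, $A\cup\{b\}$ blocks.
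\item \emph{Player $b$ is not attached and $T$ is split.} In the coalition $T$, the entry $a_r$ is $|T|-1$ for $b$ and $k+|T|$ for the others. All of these are improvements, so $T$ blocks.
\end{enumerate}
Each of these coalitions is admissible and so has size at most $k$, a contradiction.
\end{proof}

Theorem~\ref{t:lower} does not extend to the strict core, even for additively separable preferences.

\begin{proposition}\label{p:strict}
For all $n\ge2$ there is an ASHG, not necessarily symmetric, in which every subgame with a non-empty strict core has at most $4\log_2^2n$ players.
\end{proposition}

\begin{proof}
Take a graph on $\{1,\dots,n\}$ whose cliques and independent sets have size at most $2\log_2n$ \citep{Erd}. For adjacent $i<j$ let $v_i(j)=1$ and $v_j(i)=0$. Non-adjacent players value each other at $-n$. In a strict core partition of a subgame, each coalition is a clique whose largest member has utility $0$. Two adjacent players with utility $0$ would weakly block, so these largest members form an independent set. Hence there are at most $2\log_2n$ coalitions, each of size at most $2\log_2n$.
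\end{proof}

\section{Symmetric additively separable preferences}

The preferences in Theorem~\ref{t:wall} are far from additive. Complicated preferences are usually simulated in an ASHG by means of auxiliary players, but here such players could simply be removed. We therefore give every player two functions. She is a \emph{resident} of one copy of the simulated game and a potential \emph{helper} in many others. A helper serves two residents, so by symmetry helping pays about twice as much as being helped. At most a third of the players can be employed in this way, and all others would accept such a job. Thus, after almost any removal, helpers remain available in nearly all copies.

Throughout this section, $m$ is a sufficiently large integer.

\paragraph{The simulated game}
Let $M$ be an $m\times m$ grid, whose elements we call \emph{cells}. A \emph{team} is a set of $4m$ cells. Let $r(R)$ be the number of rows that a team $R$ meets, and $h(R)$ the largest number of its cells in one row. The \emph{worth} of $R$ is
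\[
\varphi(R)=(2m+1)\,r(R)+h(R)^2 .
\]
Note that $4\le h(R)\le m$ and $\varphi(R)\le4m^2$. No matter how two disjoint teams divide their worth, some of their members can do better together.

\begin{lemma}\label{l:tu}
Let $S$ and $T$ be disjoint teams, and let $t\in\mathbb R^{S\cup T}$ satisfy $t(S)\le\varphi(S)$ and $t(T)\le\varphi(T)$. Then some team $R\subseteq S\cup T$ has $t(R)\le\varphi(R)-1$.
\end{lemma}

\begin{proof}
Suppose not. Then for every team $R\subseteq S\cup T$ and each $R'\in\{S,T\}$,
\begin{equation}\label{e:swap}
t(R)-t(R')>\varphi(R)-\varphi(R')-1 .
\end{equation}
In each of $S$ and $T$, mark all its cells in one fullest row and one cell in every other row that it meets. Call the unmarked cells \emph{spare}. Each team has more than $2m$ spare cells, and replacing a spare cell never lowers its worth. Let $A$ be the row chosen for $S$ and let $h=h(S)$. Consider any $x\in S\cap A$, any spare $f\in S$, and any spare $g\in T$.

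If $T$ misses $A$, then \eqref{e:swap} gives $t_x-t_g>2m$ for the team $T-g+x$, and $t_g-t_x>-2h\ge-2m$ for the team $S-x+g$. This is impossible, so there is a cell $z\in T\cap A$. Applying \eqref{e:swap} to $T-z+x$, $S-f+z$ and $T-g+f$ yields
\[
t_x-t_z>-1,\qquad t_z-t_f>2h,\qquad t_f-t_g>-1 .
\]
Hence $t_x-t_g>2(h-1)$ for all such $x$ and $g$.

Now form $R$ from $S$ by replacing $h-1$ cells of $S\cap A$ with spare cells of $T$. Then $t(R)-t(S)<-2(h-1)^2$. Since $R$ meets every row that $S$ meets, $\varphi(R)-\varphi(S)\ge-h^2$. So \eqref{e:swap} gives $2(h-1)^2<h^2+1$, which is false for $h\ge4$.
\end{proof}

\paragraph{Roles and contracts}
There are exponentially many ways to form a team and divide its worth. We assemble them from polynomially many pieces, each of which will be handled by one helper. Let $Q=16m^3$ and $P=33m^3$.

A \emph{role} has an \emph{index} in $\{1,\dots,2m\}$, \emph{names} an ordered pair of distinct cells, and \emph{pays} each of them an integer between $0$ and $P$. It may carry further data. It also has a set of \emph{eligible} cells, which will determine who may perform it, and it is \emph{open} if all cells are eligible. Roles come with a symmetric \emph{compatibility} relation. Compatible roles always have different indices and name four different cells. A \emph{contract} is a set of $2m$ pairwise compatible roles. It names a team and assigns a payment to each of its cells. It is open if all its roles are.

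The \emph{basic} roles are the following open roles. Besides an index $i$, two cells, and two payments of at most $Q$, a basic role carries a row $A$ and a \emph{tally} $(e,h,s)\in\{0,\dots,m\}^2\times\{0,\dots,Q\}$. Its \emph{updated tally} $(e',h',s')$ is defined as follows:
\begin{itemize}
\item $e'=e+1$ if $i\le m$ and the first named cell is in row $i$, and $e'=e$ otherwise;
\item $h'$ is $h$ plus the number of named cells in row $A$;
\item $s'$ is $s$ plus the two payments.
\end{itemize}
We require that the tally is $(0,0,0)$ if $i=1$, and that $s'\le4m\bigl((2m+1)e'+h'^2\bigr)$ if $i=2m$. Every choice of data that meets these requirements is a basic role, so there are $O(m^{17})$ of them. Two basic roles are compatible if they have different indices, name four different cells, carry the same row, and, in case their indices are consecutive, the tally of the later one is the updated tally of the earlier one.

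\begin{lemma}\label{l:basic}
A team $R$ and nonnegative integer payments $(q_x)_{x\in R}$ arise from a contract of basic roles if and only if $q(R)\le4m\varphi(R)$.
\end{lemma}

\begin{proof}
In such a contract the tallies accumulate from zero. The last updated tally therefore has $e'\le r(R)$, $h'\le h(R)$ and $s'=q(R)$, which gives the inequality. Conversely, let $A$ be a fullest row of $R$. Arrange $R$ in $2m$ ordered pairs so that, whenever $R$ meets row $i$, the first cell of the $i$th pair lies in row $i$. The resulting tallies stay in range, and the last updated tally is $(r(R),h(R),q(R))$.
\end{proof}

A \emph{contract system} is a set of at most $m^{18}$ roles that includes all basic roles. A set of contracts with pairwise disjoint teams is \emph{settled} if no open contract names only cells from these teams and pays each named cell strictly more than it receives now.

\begin{lemma}\label{l:one}
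A settled set contains at most one contract of basic roles.
\end{lemma}

\begin{proof}
Given two such contracts with payments $q$, apply Lemma~\ref{l:tu} to $t=q/(4m)$. We obtain a team $R$ within their teams such that $q(R)+4m\le4m\varphi(R)$. By Lemma~\ref{l:basic}, an open contract pays $q_x+1$ to every $x\in R$.
\end{proof}

\paragraph{The hedonic game}
We turn a contract system into a symmetric ASHG by overlaying translates of one template. Translates with few additive relations were used by \citet{KLS} to avoid unwanted cliques in colouring reductions, and they serve the same purpose here.

Fix a prime $p$ with $m^{63}\le p\le2m^{63}$ and let $\Gamma=\mathbb F_p^3$. The set of players is $N=\Gamma\times M$, so $n=m^2p^3\le8m^{191}$. The vectors $s(z)=(z^2,z^4,z^6)$ for $0\le z\le(p-1)/2$ are distinct, and we call them \emph{offsets}. By Newton's identities, the first three power sums of three elements of $\mathbb F_p$ determine these elements. Hence
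\begin{equation}\label{e:sidon}
\text{a sum of three offsets determines its summands up to order.}
\end{equation}
As $s(0)=0$, the same holds for sums of two.

The template consists of \emph{positions}. Each position $a$ has an offset $s_a$ and a cell $x_a$.
\begin{itemize}
\item For every cell $x$ there is a \emph{resident} position with offset $0$ and cell $x$.
\item For every role $\rho$ and every cell $x$ eligible for it, fix an interval $I_{\rho,x}\subseteq\{1,\dots,(p-1)/2\}$ of length $d=\lfloor(p-1)/(2m^{20})\rfloor$. These intervals are pairwise disjoint. For each $z\in I_{\rho,x}$ there is a \emph{helper} position with role $\rho$, offset $s(z)$ and cell $x$.
\end{itemize}
Thus two distinct positions have the same offset only if both are resident positions. Certain pairs of positions are \emph{linked} and are given a value. Let $w=P+1$ and $B=m^2w$.
\begin{itemize}
\item Any two resident positions are linked with value $w$.
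\item Every helper position is linked to every resident position. The value is $B+q$ if the helper's role names the resident's cell and pays it $q$. It is $0$ if the role does not name that cell.
\item Two helper positions $a,b$ are linked, with value $0$, if their roles are compatible and $x_a\ne x_b$.
\end{itemize}
For each $j\in\Gamma$ there is a copy of the template, called \emph{arena} $j$, in which position $a$ is occupied by player $(j+s_a,x_a)$. Distinct positions have distinct occupants, and each player is a resident of exactly one arena. Two players who occupy linked positions in some arena value each other at the value of that link. All other pairs are \emph{enemies} and have value $-2nB$. A player who shares a coalition with an enemy has negative utility. The next lemma shows in particular that the values are well defined.

\begin{lemma}\label{l:local}
Two distinct arenas share at most one player. Every coalition of at least two players that contains no pair of enemies lies in a unique arena, where its positions are pairwise linked.
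\end{lemma}

\begin{proof}
Suppose that two players occupy positions $a,b$ in one arena and $a',b'$, respectively, in another. Then $s_a+s_{b'}=s_b+s_{a'}$ and $s_a\ne s_{a'}$. By \eqref{e:sidon}, $s_a=s_b$ and $s_{a'}=s_{b'}$. So all four offsets are $0$, a contradiction.

It remains to exclude three players $y_1,y_2,y_3$ who are pairwise linked in three distinct arenas. With indices modulo $3$, let $y_i$ and $y_{i+1}$ occupy the linked positions $a_i$ and $b_i$ in the $i$th arena. Then $\sum_is_{a_i}=\sum_is_{b_i}$. Since $y_{i+1}$ occupies $b_i$ and $a_{i+1}$ in different arenas,
\[
x_{b_i}=x_{a_{i+1}}\quad\text{and}\quad s_{b_i}\ne s_{a_{i+1}}\quad\text{for all }i.
\]
By \eqref{e:sidon}, $s_{b_i}=s_{a_{\tau(i)}}$ for a permutation $\tau$ with $\tau(i)\neq i+1$ for all $i$. There are two such permutations. If $\tau$ is the identity, all six offsets are $0$, a contradiction. If $\tau(i)=i+2$, the three offsets $s_{a_i}$ are distinct, and after rotating indices we may assume that $s_{a_1}$ and $s_{a_3}$ are nonzero. Then $b_2=a_1$ and $b_1=a_3$ are helper positions, and $x_{a_1}=x_{b_2}=x_{a_3}=x_{b_1}$. So $a_1$ and $b_1$ are not linked, a contradiction.
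\end{proof}

We may therefore speak of the residents and helpers of any coalition of at least two players without enemies. Such a coalition has at most $2m$ helpers, and each of its residents is named by at most one of them. It \emph{executes} a contract if it consists of $2m$ helpers whose roles form that contract and the $4m$ residents they name. Let $\theta=B+(4m-1)w$. The following statements are immediate from the values.

\begin{enumerate}
\item[(U1)] A resident has utility less than $2B$, and less than $B$ if no helper in the coalition names her.
\item[(U2)] A helper has utility at least $2B$ if both residents she names are present. Otherwise her utility is less than $B+w$.
\item[(U3)] If the coalition executes a contract, a resident who is paid $q$ has utility $\theta+q$. If it does not, but all its residents are named, then there are fewer than $4m$ of them and each has utility less than $\theta$.
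\end{enumerate}

Next we show that helpers are plentiful. A set $W\subseteq N$ \emph{supplies} an arena if every set of pairwise compatible open roles can be performed there by members of $W$, one per role, in pairwise linked helper positions.

\begin{lemma}\label{l:supply}
If $|W|\ge3n/m$, then $W$ supplies all but at most $|\Gamma|/m$ arenas.
\end{lemma}

\begin{proof}
Let $\alpha_x$ be the fraction of $j\in\Gamma$ with $(j,x)\in W$, and call $x$ \emph{heavy} if $\alpha_x\ge1/m$. Since $\sum_x\alpha_x\ge3m$, there are at least $2m$ heavy cells. Fix an open role $\rho$ and a heavy cell $x$. Let $F(j)$ be the fraction of $z\in I_{\rho,x}$ with $(j+s(z),x)\in W$. By Fact~\ref{f:weil}, the average of any nontrivial character of $\Gamma$ over these offsets $s(z)$ has modulus at most $\beta=O(\sqrt p\log p/d)$, where $\beta^2=O(m^{-23}\log^2m)$.

For uniformly random $j$, the variable $F(j)$ has mean $\alpha_x$ and, by Parseval's identity, variance at most $\beta^2\alpha_x$. Chebyshev's inequality gives $\Pr[F(j)=0]\le\beta^2/\alpha_x\le m\beta^2$. There are at most $m^{20}$ pairs $(\rho,x)$, and $m^{21}\beta^2\le1/m$ for large $m$. So in all but $|\Gamma|/m$ arenas, for every open role and every heavy cell, some position with that role and cell is occupied by a member of $W$. In these arenas we can assign distinct heavy cells to the at most $2m$ given roles.
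\end{proof}

\begin{lemma}\label{l:transfer}
If every settled set of the contract system has at most $\sigma$ contracts, then every $6m$-core stable subgame has at most $(6\sigma+14)\,n/m$ players.
\end{lemma}

\begin{proof}
Let $\pi$ be a $6m$-core stable partition of $U$. No coalition of $\pi$ contains enemies. Call a player \emph{busy} if she is a helper in her coalition and both residents she names belong to it. Let $W$ be the set of players of $U$ who are not busy. Different busy players name disjoint pairs of members of $W$, so $|U|\le\frac32|W|$. We may assume that $|W|\ge3n/m$. By (U1) and (U2), every member of $W$ has utility less than $2B$, and so would gain by becoming busy.

Fix an arena $j$ that is supplied by $W$. Call a resident of $j$ \emph{poor} if she belongs to $U$ and has utility less than $B$. Any two cells are named by a basic role of index $1$. Two poor residents would thus block together with one helper from $W$, so there is at most one. We divide the residents of $j$ who belong to $W$ into three groups.

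\begin{enumerate}
\item \emph{Those in the coalition of the poor resident.} If this coalition contains another resident of $j$, it lies in arena $j$. By (U1), all its residents other than the poor one are named. So this group has at most $4m+1$ members.
\item \emph{Those in coalitions that execute a contract in arena $j$.} These contracts form a settled set. Otherwise, the team of an improving open contract would block together with $2m$ helpers from $W$. So this group has at most $4m\sigma$ members.
\item \emph{The rest.} Such a player is either a helper in another arena who is not busy, or is in a coalition in arena $j$ whose residents are all named but which executes no contract. By (U2) and (U3) her utility is less than $\theta$. By Lemma~\ref{l:basic}, every team has an open contract with zero payments. Hence any $4m$ of these players would block together with $2m$ helpers from $W$, and this group has at most $4m-1$ members.
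\end{enumerate}

A supplied arena therefore has at most $(4\sigma+8)m$ residents in $W$. By Lemma~\ref{l:supply}, the other arenas have at most $m|\Gamma|$ residents altogether. Since $m|\Gamma|=n/m$, we get $|W|\le(4\sigma+9)\,n/m$, and the bound on $|U|$ follows.
\end{proof}

\begin{theorem}\label{t:sym}
There is a constant $C$ such that, for all $k\ge1$ and $n\ge k^{200}$, some symmetric ASHG with $n$ players has no $k$-core stable subgame with more than $Cn/k$ players. In particular, for every $n$ there is a symmetric ASHG whose core stable subgames have $O(n^{1-1/200})$ players.
\end{theorem}

\begin{proof}
By enlarging $C$ we may assume that $k$ is large. Let $m=\lfloor k/6\rfloor$ and take the contract system that consists of the basic roles. By Lemmas~\ref{l:one} and~\ref{l:transfer}, a $k$-core stable subgame of the resulting game contains at most a fraction $20/m$ of its players. This game has at most $8m^{191}\le n/k$ players.

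Place as many disjoint copies of it as possible among $n$ players, and give value $-2nB$ to all pairs that are not inside one copy. An individually rational partition never joins such a pair. A $k$-core stable partition of a subgame therefore restricts to one in each copy, and covers at most $20n/m+n/k=O(n/k)$ players. For the last statement take $k=\lfloor n^{1/200}\rfloor$.
\end{proof}

\section{Core and strict core with a gap}

We now show that it is hard to tell whether no player or almost every player has to leave. The reduction is from the following $\Sigma_2^p$-complete problem \citep{Sto}.

\medskip
\noindent\textbf{Name}: $\exists\forall$-\textsc{Unsat}\\
\textbf{Instance}: A formula $\psi$ in 3-CNF with $\mu$ clauses, over variables $X_1,\dots,X_\nu$ and further variables $Y$.\\
\textbf{Question}: Is there an assignment to $X_1,\dots,X_\nu$ that cannot be extended to a satisfying assignment of $\psi$?
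\medskip

\begin{theorem}\label{t:hard}
For symmetric ASHGs with polynomially bounded integer values, it is $\Sigma_2^p$-hard to distinguish between the following two cases:
\begin{enumerate}
\item[(a)] the strict core is non-empty;
\item[(b)] every subgame with more than $n^{1-1/400}$ players has an empty core.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m\ge\nu+\mu$ be a sufficiently large perfect square divisible by $6$, of size polynomial in $\nu+\mu$. Put $L=2\sqrt m$ and $H=Q+2$, so that $2H+1\le P$. Split $M$ into classes $C_1,\dots,C_{6m}$ of $m/6$ cells each. We add two kinds of roles to the basic ones. Roles of different kinds are incompatible, so every contract is of a single kind.

\begin{itemize}
\item A \emph{proposal} role of index $i$ names a cell of $C_{2i-1}$ and a cell of $C_{2i}$, in this order. It pays $(H-1,H+1)$ or $(H+1,H-1)$ if $i<2m$, and $(0,2H)$ if $i=2m$. Its eligible cells are those of $C_{4m+1}\cup\dots\cup C_{6m}$. Proposal roles with different indices are compatible. A proposal contract \emph{encodes} the assignment in which $X_i$ is true exactly when its cell in $C_{2i-1}$ is paid $H-1$.
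\item An \emph{objection} role is open. Its second cell is arbitrary and is paid $2H+1$. The rest depends on its index $i$.
\begin{itemize}
\item If $i\le\nu$, its first cell is paid $H$. This cell lies in $C_{2i-1}$ and the role carries the literal $X_i$, or it lies in $C_{2i}$ and the role carries $\neg X_i$.
\item If $\nu<i\le\nu+L$, its first cell is arbitrary and is paid $1$.
\item If $i>\nu+L$, its first cell is arbitrary and is paid $2H+1$. If moreover $i=\nu+L+c$ with $c\le\mu$, the role carries one of the literals of clause $c$.
\end{itemize}
Two objection roles are compatible if they have different indices, name four different cells, and do not carry complementary literals.
\end{itemize}

This adds $O(m^5)$ roles, so we have a contract system. Its ASHG can be constructed in time polynomial in $m$ and has polynomially bounded integer values.

\paragraph{`No' instances}
Assume that every assignment to $X_1,\dots,X_\nu$ extends to a satisfying one, and consider a settled set. By Lemma~\ref{l:one}, it has at most one basic contract. It has fewer than $L$ objections, because $L$ objections contain $L^2=4m$ cells that are paid $1$, and by Lemma~\ref{l:basic} a basic contract can pay each of them $2$.

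It also has fewer than $L$ proposals. Otherwise, pick one of them and extend the assignment it encodes to a satisfying one. Form an objection as follows. The first cells of its first $\nu$ roles are the cells paid $H-1$ by the first $\nu$ roles of this proposal. The $L$ cells that it pays $1$ are the cells paid $0$ in $L$ different proposals. Its remaining cells are further cells of the chosen proposal, and it carries a true literal of each clause. All its literals are true, so it is a contract. It pays every cell more than before, a contradiction.

Thus Lemma~\ref{l:transfer} applies with $\sigma=4\sqrt m$, and core stable subgames have at most $38n/\sqrt m$ players. As $n\le8m^{191}$, this is at most $n^{1-1/400}$ for large $m$. So (b) holds.

\paragraph{`Yes' instances}
Let $\xi$ be an assignment to $X_1,\dots,X_\nu$ with no satisfying extension. Split $M$ into $m/6$ groups, each with one cell from every class. In each group, take a proposal that encodes $\xi$ and names the group's cells in $C_1,\dots,C_{4m}$. Assign its roles bijectively to the other $2m$ cells of the group, and choose a helper position for each resulting pair of a role and a cell. Together with the $4m$ named resident positions, these positions are pairwise linked. In every arena, let their occupants form a coalition.

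We have chosen exactly one position for each cell, so these coalitions form a partition $\pi$ of $N$. Players with a cell in $C_{4m+1}\cup\dots\cup C_{6m}$ are helpers and have utility $2B+2H$. All other players are residents and have utility $\theta$ plus their payment.

Suppose that $S$ weakly blocks $\pi$. All its members have utility at least $\theta$ in $S$. So $S$ lies in an arena and contains a resident, and by (U1) and (U3) it executes a contract. Its residents have utility less than $2B$. Hence they are residents in $\pi$ as well, and the contract pays each of them at least what she is paid in $\pi$. We consider the three kinds of contract.

\begin{enumerate}
\item A basic contract pays at most $Q<H-1$ to each cell. Its $4m$ cells would all have to be paid $0$ in $\pi$, but there are only $m/6$ such cells.
\item In an objection, the first cell of role $i\le\nu$ is paid $H$, so it is paid $H-1$ in $\pi$. The literals of these roles therefore describe $\xi$. The literals of the clause roles are consistent with them and with each other. They yield a satisfying extension of $\xi$, which does not exist.
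\item In a proposal, the two cells named by a role receive $2H$ in total, as they do in $\pi$. Since neither loses, neither gains. The helpers receive $2B+2H$, and since their cells are eligible, they have the same utility in $\pi$. So nobody gains.
\end{enumerate}
Each case is contradictory, so $\pi$ is in the strict core and (a) holds.
\end{proof}

\section{Conclusion and Discussion}

We asked how many players of a hedonic game can be kept if the core is to be non-empty. For unrestricted preferences the worst case is $\Theta(\sqrt n)$. Against coalitions of size at most $k$, and for $n\ge k^{200}$, it is $\Theta(n/k)$ both for unrestricted preferences and for symmetric ASHGs. The ease with which the six-player game of \citet{ABS} can be repaired is therefore not a consequence of symmetry or additivity. Theorem~\ref{t:hard} also shows that approximating the size of the largest core stable subgame within any factor below $n^{1/400}$ is $\Sigma_2^p$-hard, whereas Theorem~\ref{t:lower} makes a factor of $\sqrt n$ trivial. Unlike the games of \citet{Pet}, ours are not sparse.

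We have not determined the exponent of $n$ for the core of ASHGs, symmetric or not. It lies between $1/2$ and $1-1/200$, and we made no attempt to optimize the constants in our construction. For the strict core, we do not know whether Proposition~\ref{p:strict} has a symmetric counterpart. Finally, the proof of Theorem~\ref{t:lower} applies Scarf's lemma to exponentially many coalitions, and it is open how large a core stable subgame of an ASHG can be found in polynomial time.

\end{document}
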